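# When Do Advantage Features Compress? Return Probabilities Determine the Delayed Spectral Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral Universal Advantage Features (SUAF) are the optimal low-rank representation of delayed advantage, and their average-case error is a tail of singular values. This leaves open when the tail is small. We show that it is governed by the return probabilities of the reference policy. At every rank and discount factor, we bound the error above and below by one explicit function of the traces $\operatorname{tr}P^t$, with universal constants in the error and the rank. Reversibility is not required. The upper bound holds for arbitrary dynamics. The lower bound loses only the share of one-step motion that actions control, and an additive version holds in every deterministic environment. We deduce a zero–one law for large environments and long horizons. A vanishing fraction of the features captures asymptotically all of the delayed advantage if the reference walk is recurrent, and asymptotically none if it is transient. Planar grid worlds are the critical case, and two environments with identical Laplacian features can fall on opposite sides.

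## 1 Introduction

Reward-independent representations let an agent handle many tasks with one model of its environment. Successor features (Dayan, 1993; Barreto et al., 2017) and forward–backward representations (Touati and Ollivier, 2021) do this with far fewer features than states. Ollivier (2025) showed that, under strong regularization, the best features come from the advantage operator. Tang et al. (2026) observed that the immediate reward prevents the spectrum of this operator from decaying. Their SUAF representation computes the immediate term exactly and truncates the delayed remainder optimally.

An optimal truncation can still be inaccurate. We therefore ask which property of an environment sets the size of the delayed tail, when a small fraction of the modes suffices, and how the answer depends on the horizon.

For a reversible policy in a deterministic environment, the delayed singular values are explicit functions of the eigenvalues of the transition matrix $P$. Momentum, one-way passages and resets all break reversibility. The singular values then depend on both $P$ and its adjoint, and for general non-normal operators eigenvalues give little control of singular values. We show that the positivity of a Markov kernel restores this control.

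We make three contributions.

1. We give two-sided bounds on the SUAF error, at every rank and discount, in terms of return probabilities (Theorem 3.1). They rest on an inequality for arbitrary irreducible finite Markov chains (Theorem 3.2).
2. We prove that SUAF compresses large environments exactly when the reference walk is recurrent (Theorem 4.1).
3. We find the order of the error under polynomial decay of return probabilities (Theorem 4.2). We also show that neither the symmetrized Laplacian nor a low-rank successor measure predicts compression (Section 5).

## 2 Preliminaries

### 2.1 Markov decision processes and SUAF

Consider a finite MDP with $n$ states, transition kernel $T$, discount $0<\gamma<1$ and reference policy $\pi$. We assume that the state chain $P(s,s')=\sum_a\pi(a|s)T(s'|s,a)$ is irreducible and starts from its stationary distribution $\rho$. The two weighting measures of Tang et al. (2026) then coincide: $d^\pi(s,a)=\nu^{+,\pi}(s,a)=\rho(s)\pi(a|s)$. Norms and adjoints on states refer to $L^2(\rho)$. Put

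$$L=I-P,\qquad \epsilon=\frac{1-\gamma}{\gamma}.$$

Let $C_\pi$ subtract the $\pi$-average over actions, and let $\bar r(s)=\sum_a\pi(a|s)r(s,a)$. The advantage is $A_r^\pi=C_\pi r+\mathcal D_\pi r$, where the delayed operator is

$$\mathcal D_\pi r=\gamma C_\pi T(I-\gamma P)^{-1}\bar r=C_\pi T(L+\epsilon)^{-1}\bar r .$$

SUAF consists of the singular functions of $\mathcal D_\pi$. Write its singular values as $\tau_1\ge\dots\ge\tau_n\ge0$. In the notation of Tang et al., $\tau_i=\frac{\gamma}{1-\gamma}\sigma_i^{+,\pi}$. We study the tail and the captured fraction

$$E_k=\sum_{i>k}\tau_i^2,\qquad \Phi(k,\gamma)=1-\frac{E_k}{E_0}.$$

By their Theorem 3.2, the least mean squared error of a rank-$k$ delayed model over unit-norm rewards is $E_k/|\operatorname{supp}d^\pi|$.

If the initial distribution is only within a factor $c$ of $\rho$, both weighting measures are within a factor $c$ of $\rho(s)\pi(a|s)$. Each $\tau_i^2$ then changes by a factor of at most $c^2$.

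### 2.2 Return probabilities

For $q>0$, the normalized state successor measure with discount $1/(1+q)$ is $M_q=q(L+q)^{-1}$. Its trace is

$$N(q)=\sum_{t\ge0}\frac{q}{(1+q)^{t+1}}\operatorname{tr}P^t .$$

This sums, over all starting states, the probability of being back at the start after a geometric time of mean $1/q$. It increases from $1$ to $n$ and depends only on the eigenvalues of $P$. Informally, the walk spreads over $n/N(q)$ states in time $1/q$.

## 3 The Delayed Spectral Tail

This section bounds $E_k$ in terms of $N$ and then states the Markov chain inequality behind the bounds. Proofs are in Appendix B.

**Controlled systems.** If actions have no effect, then $E_0=0$ whatever $P$ is, so a lower bound needs an assumption. Call the system *$\alpha$-controlled*, for $0<\alpha\le1$, if every state function $V$ satisfies

$$\|C_\pi TV\|_{d^\pi}^2\ \ge\ \alpha\,\mathcal E(V),\qquad \mathcal E(V):=\mathbb E\big[(V(S_1)-V(S_0))^2\big].$$

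A deterministic environment is $\alpha$-controlled whenever $P(s,s)\ge\alpha$ for all $s$ (Lemma B.1). The navigation domains of Tang et al. meet this condition through their *stay* action. Action noise is also allowed. Suppose the chosen action is executed with probability $\theta$ and otherwise redrawn from $\pi$. Then $P$ is unchanged and $\alpha$ becomes $\theta^2\alpha$.

**The error curve.** For real $k\ge0$, define

$$W(k)=\sup_{q\ge2\epsilon}\frac{N(q)-N(\epsilon^2/q)-k}{q}.$$

**Theorem 3.1 (Return probabilities determine the SUAF error).** *Let $0\le k<n$ be an integer.*

1. *For arbitrary dynamics, $E_k\le3\,W(k/3)$ and $E_0\le2N'(\epsilon)$.*
2. *If the system is $\alpha$-controlled, then $E_k\ge\frac{\alpha}{12}W(12k)$ and $E_0\ge\alpha N'(\epsilon)$.*
3. *If the environment is deterministic, then $E_k\ge\frac1{12}W(12k)-(n-k)$.*

No constant depends on the number of states or actions, the horizon, $\min_s\rho(s)$, or the conditioning of eigenvectors. In particular, take two $\alpha$-controlled systems with the same discount whose transition matrices have the same eigenvalues. Their error curves satisfy $E_{36k}\le\frac{36}{\alpha}\widetilde E_k$, and likewise with the roles exchanged.

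The slack in part 3 is one unit per mode, which is the height of the immediate-term floor of Tang et al. Some slack of this order is necessary. On a long deterministic cycle with one action and $\gamma\ge1/2$, we have $E_0=0$ while $W(0)$ has order $n$.

**The underlying inequality.** Let $\kappa_1\ge\dots\ge\kappa_n\ge0$ be the eigenvalues of

$$K=(L^*+\epsilon)^{-1}(L+L^*)(L+\epsilon)^{-1}.$$

This operator satisfies $\langle r,Kr\rangle=\mathcal E(V)$ for $V=(L+\epsilon)^{-1}r$.

**Theorem 3.2 (Effective dimension without reversibility).** *For every irreducible finite Markov chain and all $q\ge2\epsilon>0$,*

$$\frac1{12}\big[N(q)-N(\epsilon^2/q)\big]\ \le\ \sum_{i=1}^n\min\{1,q\kappa_i\}\ \le\ 3\big[N(q)-N(\epsilon^2/q)\big].$$

*Moreover, $N'(\epsilon)\le\operatorname{tr}K\le2N'(\epsilon)$.*

The two horizons $1/q$ and $q/\epsilon^2$ have geometric mean $1/\epsilon$. Thus the important modes are counted by a window of time scales centered on the task horizon.

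The lower bound does not follow from $L+L^*\succeq0$ alone. A nonzero skew-symmetric matrix $L$ has $K=0$, although its $N$ is strictly increasing. Our proof uses the Markov property state by state. A variational estimate handles states from which the walk keeps spreading between times $1/q$ and $1/\epsilon$. A diagonal upper bound on $K$ handles the others.

## 4 Recurrence and Compression

This section applies the error bounds to large environments and relates them to policy improvement.

**A zero–one law.** Consider a sequence of systems indexed by $j$ that satisfies three conditions.

- **(A1)** For a fixed $\alpha>0$, each system is either $\alpha$-controlled, or deterministic with all entries of $P_j$ at most $1-\alpha$.
- **(A2)** For all $l,t\ge0$, the quantity $n_j^{-1}\operatorname{tr}[(P_j^*)^lP_j^t]$ converges. Write $\bar p_t=\lim_j n_j^{-1}\operatorname{tr}P_j^t$.
- **(A3)** $\bar p_t\to0$ as $t\to\infty$.

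Condition (A2) always holds along a subsequence. Condition (A3) says that the walk is not trapped in bounded regions, and it forces $n_j\to\infty$. Call the sequence *recurrent* if $\sum_t\bar p_t=\infty$, and *transient* otherwise.

**Theorem 4.1 (SUAF compresses exactly the recurrent systems).** *Assume (A1)–(A3).*

1. *In the recurrent case, for every $\delta\in(0,1)$ and every sequence $\gamma_j\to1$,*
$$\lim_{j\to\infty}\Phi_j(\lfloor\delta n_j\rfloor,\gamma_j)=1 .$$
2. *In the transient case,*
$$\lim_{\delta\to0}\ \sup_{1/2\le\gamma<1}\ \limsup_{j\to\infty}\Phi_j(\lfloor\delta n_j\rfloor,\gamma)=0 .$$

In a large transient environment, removing the immediate term is therefore not enough. Capturing any fixed share of the delayed advantage still takes a number of features proportional to the number of states.

**Rates.** Write $H=1/\epsilon$ for the horizon.

**Theorem 4.2 (Error under polynomial return decay).** *Suppose the system is $\alpha$-controlled and, for some $d>0$,*

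$$\operatorname{tr}P^t\asymp1+n(1+t)^{-d/2}\qquad(t\ge0).$$

*There are $c,C>0$ such that, for $C\le H\le n$ and $0\le k\le cn$,*

$$\frac{E_k}{n}\asymp\begin{cases}\min\{H,(n/k)^{2/d}\}^{1-d/2},&d<2,\\ \log\min\{H,n/k\},&d=2,\\ 1,&d>2.\end{cases}$$

*Here $n/0=\infty$. All constants depend only on $\alpha$, $d$ and the constants in the hypothesis.*

For a small fixed relative error $\eta$ and a long horizon, the required rank is of order $nH^{-d/2}$ when $d<2$, of order $nH^{-\Theta(\eta)}$ when $d=2$, and of order $n$ when $d>2$. Planar diffusive navigation is the last case in which compression occurs, and its error falls only logarithmically with rank.

**Policy improvement.** The fraction $\Phi$ also limits control, in the first-order sense studied by Ollivier (2025). Let $r$ be a standard Gaussian state reward in $L^2(\rho)$. Suppose a method observes $k$ fixed linear functionals of $r$, or equivalently an orthogonal projection $\Pi r$. By any rule, it outputs an action-centered score $g$ with $\mathbb E\|g\|_{d^\pi}^2\le1$.

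Along the Boltzmann update $\pi_\theta\propto\pi e^{\theta g}$, expected discounted reward has slope $\langle g,\mathcal D_\pi r\rangle_{d^\pi}/(1-\gamma)$ at $\theta=0$. Since $\mathbb E[r\mid\Pi r]=\Pi r$, Cauchy–Schwarz gives

$$\mathbb E\langle g,\mathcal D_\pi r\rangle_{d^\pi}\le\|\mathcal D_\pi\Pi\|_{\mathrm F}\le\Big(\sum_{i\le k}\tau_i^2\Big)^{1/2}.$$

Normalized rank-$k$ SUAF attains this bound. Hence $\sqrt{\Phi(k,\gamma)}$ is the largest share of the initial improvement rate that such a method can obtain.

## 5 Examples

**One-way streets.** On the torus $\mathbb Z_m^2$ with $m$ even, give each row a direction. The actions are *up*, *down* and *forward*, and the policy is uniform. For every choice of directions, $\rho$ is uniform and $P+P^*$ is the same matrix. All these environments therefore have identical Laplacian features (Wu et al., 2019).

Condition (A1) holds with $\alpha=2/3$, and (A3) holds because the vertical coordinate is a lazy walk. Condition (A2) holds for alternating directions by periodicity. For independent uniform directions it holds almost surely, by the ergodic theorem.

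- With alternating directions, the walk on the infinite lattice is recurrent (Campanino and Petritis, 2003, Theorem 1.6). SUAF compresses.
- With independent directions, the return probability averaged over directions is $O(t^{-5/4})$ (Castell et al., 2011, Section 5). SUAF does not compress.

**A conveyor belt.** On an $n$-cycle, choose uniformly between *stay* and *forward*. The successor measure $M_\epsilon$ is normal, with eigenvalues $2\epsilon/(2\epsilon+1-e^{\mathrm i\omega})$ for $\omega\in\frac{2\pi}{n}\mathbb Z$. So $O(1+\epsilon n)$ modes carry 99% of its squared Frobenius norm. However, $\bar p_t=2^{-t}$, and the delayed advantage does not compress.

This example also shows that $E_0\ge\alpha N'(\epsilon)$ is sharp. Here $\alpha=1/2$. Letting $n\to\infty$ and then $\epsilon\to0$ gives $E_0/n\to1$ and $N'(\epsilon)/n\to2$.

## 6 Conclusion

When actions control a fixed share of the motion, return probabilities determine the average-case error of SUAF up to constants, with or without reversibility. Recurrence then decides whether a small fraction of the features can represent delayed advantage. The results concern the fixed-policy operator and first-order improvement. They do not characterize the worst-case error $\tau_{k+1}$ or the performance of greedy policies, and we have not optimized the constants $3$ and $12$.

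## A Related Works and Discussion

**Optimal advantage features.** The delayed operator and the identification of $E_k$ as its optimal error are due to Tang et al. (2026). Ollivier (2025) expressed the advantage kernel of a deterministic environment through the resolvent and its adjoint, and noted that its eigenfunctions differ from Laplacian eigenfunctions. The variance computation in Lemma B.1 is a form of his identity. These works identify the best features, whereas we determine how large their error is.

**Low-rank successor measures.** Blier et al. (2021) motivate low rank through the spectra of grids and diffusions, and Le Lan et al. (2022) examine successor spectra on particular graphs. Dubail et al. (2025) ask the question closest to ours, for shifted successor measures. They obtain sufficient conditions through Poincaré inequalities. They also compare the singular values with those of powers of the transition matrix, with a gap of the order of the horizon. Azad et al. (2026) study the effect of temporal abstraction on effective rank. Our bounds have no horizon gap, and the conveyor belt shows that the answer for advantage differs from the answer for successor measures.

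**Markov chains.** Fornace and Lindsey (2025) develop compression bounds for reversible chains. Chatterjee (2023) and van Belle and Klimovsky (2026) analyze non-reversible chains through singular values of the generator. The function $N(q)$ is the expected number of roots in the random forests studied by Avena and Gaudillière (2013). As $\epsilon\to0$ in a fixed chain, $N'(\epsilon)$ tends to Kemeny's constant. We are not aware of an earlier two-sided comparison like Theorem 3.2 for non-reversible chains.

**Spitzer's criterion.** Consider an irreducible walk on $\mathbb Z^d$ with characteristic function $\varphi$. Apply Lemma B.2 on growing tori, and let $\epsilon\to0$ and then $q\to0$. This gives $\sum_t\bar p_t\le4\int\operatorname{Re}(1-\varphi)^{-1}$, integrated against normalized Haar measure. That implication is the difficult half of the classical recurrence criterion (Spitzer, 1964, §8). Our lower bounds can be read as a quantitative version for chains without translation invariance.

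## B Theory Proofs

| Theorem | Result | Proof |
|---|---|---|
| 3.2 | Effective dimension | B.2 (upper bounds), B.3 (lower bounds) |
| 3.1 | SUAF error curve | B.4 |
| 4.1 | Zero–one law | B.5 |
| 4.2 | Rates | B.6 |

### B.1 Conventions and basic identities

Operators act by $Bf(x)=\sum_zB(x,z)f(z)$. Thus $B^*(x,z)=\rho(z)B(z,x)/\rho(x)$ and $\langle\mathbf 1_y,B\mathbf 1_y\rangle=\rho(y)B_{yy}$. Write $M=M_\epsilon$ and $\Gamma f(x)=\sum_zP(x,z)(f(z)-f(x))^2$. Direct expansion gives

$$L(f^2)=2fLf-\Gamma f,\qquad \mathcal E(f)=\mathbb E_\rho\Gamma f=2\langle f,Lf\rangle, \tag{1}$$

$$\|(L+\epsilon)V\|^2=\|LV\|^2+\epsilon\,\mathcal E(V)+\epsilon^2\|V\|^2, \tag{2}$$

$$\epsilon K=M+M^*-2M^*M. \tag{3}$$

By (2), the operator $I-M=L(L+\epsilon)^{-1}$ has norm at most $1$.

**Lemma B.1 (From advantage to energy).** *We have $\tau_i^2\le\kappa_i\le1/(2\epsilon)$, and both $\tau_i$ and $\kappa_i$ are nonincreasing in $\epsilon$. An $\alpha$-controlled system has $\tau_i^2\ge\alpha\kappa_i$. A deterministic environment has $\tau_i^2\ge\kappa_i-1$, and it is $\alpha$-controlled if $\min_sP(s,s)\ge\alpha$.*

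*Proof.* The map $r\mapsto\bar r$ is an orthogonal projection, so it suffices to consider state rewards $r=(L+\epsilon)V$. The numbers $\tau_i^2$ and $\kappa_i$ are then the Courant–Fischer values of

$$\frac{\|C_\pi TV\|_{d^\pi}^2}{\|(L+\epsilon)V\|^2}\qquad\text{and}\qquad\frac{\mathcal E(V)}{\|(L+\epsilon)V\|^2}.$$

By (2), the denominator increases with $\epsilon$ and is at least $\|LV\|^2$. It is also at least $2\epsilon\mathcal E(V)$, because $\mathcal E(V)\le2\|V\|\|LV\|$. The law of total variance gives

$$\|C_\pi TV\|_{d^\pi}^2\le\mathbb E\operatorname{Var}(V(S_1)\mid S_0)=\mathcal E(V)-\|LV\|^2=\langle V,(I-P^*P)V\rangle, \tag{4}$$

with equality for deterministic dynamics. The spectral claims follow. Finally, if $P(s,s)\ge\alpha$ for all $s$, Cauchy–Schwarz gives $(LV)^2\le(1-\alpha)\Gamma V$ pointwise. Substituting this in (4) proves the last claim. ∎

### B.2 Upper bounds in Theorem 3.2

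By (3) and $\operatorname{tr}M^2\le\operatorname{tr}M^*M$,

$$\epsilon\operatorname{tr}K\le2\operatorname{tr}(M-M^2)=2\epsilon N'(\epsilon).$$

For the other bound, let $\Theta=I-2M=(L-\epsilon)(L+\epsilon)^{-1}$. By (3), $\Theta^*\Theta=I-2\epsilon K$, so $\|\Theta\|\le1$. Set $\lambda=(q-\epsilon)/(q+\epsilon)$ and

$$F(z)=\lambda\frac{1-z}{1-\lambda^2z}=\lambda-\lambda(1-\lambda^2)\sum_{l\ge1}\lambda^{2l-2}z^l .$$

With $b=\epsilon^2/q$, substitution gives

$$F(\Theta^2)=(q-b)L(L+q)^{-1}(L+b)^{-1}=M_q-M_b .$$

Hölder's inequality for Schatten norms gives $\operatorname{tr}\Theta^{2l}\le\operatorname{tr}(\Theta^*\Theta)^l$. All nonconstant coefficients of $F$ are negative, so

$$N(q)-N(b)\ \ge\ \operatorname{tr}F(\Theta^*\Theta)=\sum_i\frac{(1-x^2)\,q\kappa_i}{2+(1-x)^2q\kappa_i},\qquad x=\frac\epsilon q .$$

Each summand is at least $\frac{1-x^2}{2+(1-x)^2}\min\{1,q\kappa_i\}$. The prefactor is at least $1/3$ for $0\le x\le1/2$. ∎

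### B.3 Lower bounds in Theorem 3.2

Fix a state $y$ and a rate $q\ge2\epsilon$. Write

$$N_y(u)=M_u(y,y),\qquad p=N_y(q),\qquad p_0=N_y(\epsilon).$$

**Step 1: Hitting-time identities.** Run the continuous-time chain with generator $-L$. Started from $x$, it has law $M_u(x,\cdot)$ at an independent exponential time of rate $u$. Let $H_y$ be its first time $t\ge0$ at $y$, and let $h_u(x)=\mathbb E_xe^{-uH_y}$. The strong Markov property gives

$$M_u(x,y)=h_u(x)N_y(u),\qquad M_u(x,\cdot)\ge h_u(x)M_u(y,\cdot). \tag{5}$$

Average the first identity against $\rho$, and separately apply it to the reversed chain $P^*$. This yields

$$\rho(y)=N_y(u)\,\mathbb E_\rho h_u,\qquad M_u(y,x)\le N_y(u)\frac{\rho(x)}{\rho(y)}. \tag{6}$$

Let $X$ have the law of $H_y$ for the chain started from $P(y,\cdot)$. The $(y,y)$ entry of $(L+u)M_u=uI$ gives

$$N_y(u)=\frac{u}{\Psi(u)},\qquad \Psi(u)=u+\mathbb E[1-e^{-uX}]. \tag{7}$$

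The function $\Psi$ is increasing and concave, with $\Psi(0)=0$. Hence $N_y(u)$ is nondecreasing and $N_y(u)/u$ is decreasing.

Let $\mathsf E$ denote expectation under $M_q(y,\cdot)$. Every function $g$ satisfies $\mathsf E[(L+q)g]=qg(y)$. Given any $V$, put $f=V-V(y)$ and take $g=f$ and $g=f^2$. With (1) and (6), we obtain

$$\mathsf E[LV+qf]=0,\qquad \mathsf E[2fLV+qf^2]=\mathsf E[\Gamma V]\le\frac{p}{\rho(y)}\mathcal E(V). \tag{8}$$

**Step 2: The diagonal of $K$.**

**Lemma B.2.** *We have $N_y'(\epsilon)\le K_{yy}$ and $N_y(q)-N_y(\epsilon^2/q)\le2qK_{yy}$.*

*Proof.* By (3), (5) and (6),

$$\epsilon K_{yy}=2p_0\Big(1-\frac{\mathbb E_\rho h_\epsilon^2}{\mathbb E_\rho h_\epsilon}\Big).$$

Jensen's inequality gives $h_\epsilon^2\le h_{2\epsilon}$. By (6) and (7), $\mathbb E_\rho h_{2\epsilon}/\mathbb E_\rho h_\epsilon=\Psi(2\epsilon)/(2\Psi(\epsilon))$. Therefore

$$K_{yy}\ge\frac{2\Psi(\epsilon)-\Psi(2\epsilon)}{\Psi(\epsilon)^2}=\frac{\mathbb E[(1-e^{-\epsilon X})^2]}{\Psi(\epsilon)^2}.$$

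For $u\le\epsilon$ we have $\Psi(u)\ge(u/\epsilon)\Psi(\epsilon)$. Since $1-e^{-z}-ze^{-z}\le(1-e^{-z})^2$,

$$N_y'(u)=\frac{\mathbb E[1-e^{-uX}-uXe^{-uX}]}{\Psi(u)^2}\le\frac{\epsilon^2}{u^2}K_{yy}.$$

Taking $u=\epsilon$ proves the first claim. Integrating gives $p_0-N_y(\epsilon^2/q)\le(q-\epsilon)K_{yy}$.

It remains to show that $D:=(p-p_0)/(q-\epsilon)$ is at most $K_{yy}$. Take $V=(L+\epsilon)^{-1}\mathbf 1_y$ in (8). Then $LV=\mathbf 1_y-p_0-\epsilon f$ and $\mathcal E(V)=\rho(y)K_{yy}$. The first identity in (8) gives $\mathsf Ef=-D$. The second gives

$$pK_{yy}\ \ge\ 2p_0D+(q-2\epsilon)\mathsf Ef^2\ \ge\ 2p_0D+(q-2\epsilon)D^2=D(p+p_0-\epsilon D).$$

Finally, $p/q\le p_0/\epsilon$ implies $\epsilon D\le p_0$, so the right side is at least $Dp$. ∎

Summing the first claim over $y$ proves $\operatorname{tr}K\ge N'(\epsilon)$.

**Step 3: States from which the walk keeps spreading.**

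**Lemma B.3.** *The entry $Y_y=[qK(I+qK)^{-1}]_{yy}$ satisfies $Y_y\ge(\sqrt p-\sqrt{p_0})^2$.*

*Proof.* Minimizing a quadratic gives

$$\rho(y)Y_y=\min_r\big\{q\langle r,Kr\rangle+\|r-\mathbf 1_y\|^2\big\}.$$

Write the minimizer as $r=\mathbf 1_y+\eta$. Set $V=(L+\epsilon)^{-1}r$ and $\zeta=LV-\mathbf 1_y$. By (8), $\mathsf E[\zeta+qf]=-p$. Since $f(y)=0$, we also have $f\zeta=fLV$. Jensen's inequality, (8) and (6) now give

$$p^2\le\mathsf E[(\zeta+qf)^2]=\mathsf E[\zeta^2+q\Gamma V]\le\frac{p}{\rho(y)}\big(\|\zeta\|^2+q\mathcal E(V)\big).$$

Next, $\zeta=(I-M)\eta-M\mathbf 1_y$. We have $\|I-M\|\le1$, and (5) and (6) give $\|M\mathbf 1_y\|^2\le p_0\rho(y)$. Thus $\|\zeta\|\le\|\eta\|+\sqrt{p_0\rho(y)}$. The triangle inequality in $\mathbb R^2$ yields

$$\sqrt{p\rho(y)}\le\sqrt{\|\eta\|^2+q\mathcal E(V)}+\sqrt{p_0\rho(y)}=\sqrt{\rho(y)Y_y}+\sqrt{p_0\rho(y)}.$$

Since $p\ge p_0$, the claim follows. ∎

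**Step 4: A diagonal upper bound on $K$.**

**Lemma B.4.** *Let $\Lambda$ be diagonal with entries $4K_{yy}/N_y(\epsilon)$. Then $K\preceq\Lambda$.*

*Proof.* Write $h=h_\epsilon$ and $\beta=\epsilon K_{yy}/p_0$. By (3),

$$\epsilon K=2(M-M^*M)+(M^*-M).$$

We bound the sum of absolute values, denoted $\|\cdot\|_1$, in row $y$ of each term. Both $M$ and $M^*$ are stochastic matrices.

By (5), $\|M(z,\cdot)-M(y,\cdot)\|_1\le2(1-h(z))$. Averaging over $z\sim M^*(y,\cdot)$ and using $h(z)=M(z,y)/p_0$ gives

$$\|(M^*M-M)(y,\cdot)\|_1\le2\Big(1-\frac{(M^*M)_{yy}}{p_0}\Big)=\beta .$$

By (5) and (6), $M^*(y,z)=p_0h(z)\rho(z)/\rho(y)\ge h(z)M(y,z)$. Hence

$$\|(M^*-M)(y,\cdot)\|_1\le2\sum_zM(y,z)(1-h(z))=\frac{2(M-M^2)_{yy}}{p_0}=\frac{2\epsilon N_y'(\epsilon)}{p_0}\le2\beta,$$

where the last step is Lemma B.2. Thus $\sum_z|K(y,z)|\le4\beta/\epsilon=\Lambda_{yy}$ for every $y$. Because $\rho(y)K(y,z)$ is symmetric,

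$$\langle r,Kr\rangle\le\sum_{y,z}\rho(y)|K(y,z)|\frac{r(y)^2+r(z)^2}{2}\le\langle r,\Lambda r\rangle .\qquad∎$$

**Step 5: Combining the estimates.** Let $S=\operatorname{tr}[qK(I+qK)^{-1}]=\sum_yY_y$. By Lemma B.4, $(I+qK)^{-1}\succeq(I+q\Lambda)^{-1}$. Since $K\succeq0$,

$$S\ge\sum_yZ_y,\qquad Z_y=\frac{qK_{yy}}{1+4qK_{yy}/N_y(\epsilon)} .$$

Fix $y$ with $\Delta_y:=N_y(q)-N_y(\epsilon^2/q)>0$, and put $w=\min\{1,\sqrt{p_0/\Delta_y}\}$. Since $\Delta_y\le p$, Lemma B.3 gives $Y_y\ge\Delta_y(1-w)^2$. Lemma B.2 gives

$$Z_y\ge\Big(\frac2{\Delta_y}+\frac4{p_0}\Big)^{-1}\ge\frac{\Delta_yw^2}{6}.$$

Therefore

$$3Y_y+9Z_y\ge\Delta_y\Big(3(1-w)^2+\tfrac32w^2\Big)\ge\Delta_y,$$

where the bracket is minimized at $w=2/3$. The same bound is trivial if $\Delta_y=0$. Summing over $y$ gives

$$N(q)-N(\epsilon^2/q)\le12S\le12\sum_i\min\{1,q\kappa_i\}.$$

This completes the proof of Theorem 3.2. ∎

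### B.4 Proof of Theorem 3.1

For every $q>0$,

$$\sum_i\min\{1,q\kappa_i\}\le k+q\sum_{i>k}\kappa_i .$$

If $\kappa_{k+1}>0$, equality holds at $q=1/\kappa_{k+1}$, which is at least $2\epsilon$ by Lemma B.1. Hence

$$\sum_{i>k}\kappa_i=\sup_{q\ge2\epsilon}\frac{\sum_i\min\{1,q\kappa_i\}-k}{q}.$$

If $\kappa_{k+1}=0$, the same formula follows by letting $q\to\infty$. Theorem 3.2 therefore gives

$$\tfrac1{12}W(12k)\le\sum_{i>k}\kappa_i\le3W(k/3).$$

All three parts now follow from Lemma B.1 and the bounds on $\operatorname{tr}K$. ∎

### B.5 Proof of Theorem 4.1

By dominated convergence, $N_j(q)/n_j\to\bar N(q):=\sum_tq(1+q)^{-t-1}\bar p_t$. We have $\bar N(\infty)=1$, and (A3) gives $\bar N(0+)=0$. As $q\downarrow0$, the ratio $\bar N(q)/q$ increases to $\sum_t\bar p_t$. Throughout, $k=\lfloor\delta n_j\rfloor$.

**Step 1: The recurrent case.** Choose $q_1$ with $\bar N(q_1)<\delta/3$. For large $j$, we have $N_j(q)\le k/3$ for all $q\le q_1$. Since $N_j\le n_j$, Theorem 3.1 gives $E_k\le3n_j/q_1$ at every discount.

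Under either alternative in (A1), $E_0\ge\alpha(W(0)/12-n_j)$. Fix $q>0$. Since $\epsilon_j\to0$, monotonicity of $N_j$ and $\bar N(0+)=0$ give $N_j(\epsilon_j^2/q)/n_j\to0$. Hence $\liminf_jW(0)/n_j\ge\bar N(q)/q$. Letting $q\downarrow0$ shows that $E_0/n_j\to\infty$. Therefore $E_k/E_0\to0$.

**Step 2: The total does not vanish.** We claim that $\liminf_jE_0/n_j\ge c_0>0$ for all $\gamma\ge1/2$, with $c_0$ independent of $\gamma$. By Lemma B.1, it suffices to take $\epsilon=1$.

For $\alpha$-controlled systems, $E_0\ge\frac{\alpha}{12q}(N_j(q)-N_j(1/q))$ for $q\ge2$. The claim follows because $\bar N(q)>\bar N(1/q)$ for large $q$.

For the deterministic alternative,

$$\operatorname{tr}P^*P=\sum_{x,y}\frac{\rho(x)}{\rho(y)}P(x,y)^2\le(1-\alpha)n_j .$$

Equality in (4) and $\|L+1\|\le3$ then give $E_0\ge\operatorname{tr}(I-P^*P)/9\ge\alpha n_j/9$.

**Step 3: The transient case.** Expand (3) in powers of $P_j$ and $P_j^*$. By (A2), the limit $e(\epsilon)=\lim_j\operatorname{tr}K_j/n_j$ exists, and

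$$e(\epsilon)\le2\bar N(\epsilon)/\epsilon\le2\sum_t\bar p_t .$$

By Lemma B.1, $e$ is nonincreasing, so it has a finite limit $e(0+)$.

Fix $u>0$. If $\epsilon\le u$, then $\kappa_i(\epsilon)\ge\kappa_i(u)$ for every $i$, and $\kappa_i(u)\le1/(2u)$. Thus

$$\sum_{i\le k}\tau_i^2\le\sum_{i\le k}\kappa_i(\epsilon)\le\frac{k}{2u}+\sum_{i=1}^{n_j}\big(\kappa_i(\epsilon)-\kappa_i(u)\big).$$

If $\epsilon>u$, the left side is at most $k/(2u)$. In both cases, Step 2 gives

$$\limsup_j\Phi_j(k,\gamma)\le\frac1{c_0}\Big(\frac{\delta}{2u}+e(0+)-e(u)\Big).$$

The bound does not depend on $\gamma$. Take $u=\sqrt\delta$ and let $\delta\to0$. ∎

### B.6 Proof of Theorem 4.2

Let $\ell(t)$ equal $t^{1-d/2}$, $\log t$ or $1$ according as $d<2$, $d=2$ or $d>2$. Summing the hypothesis against geometric weights gives

$$N(q)\asymp nq\,\ell(2/q)\qquad(1/n\le q\le1). \tag{9}$$

Put $q_0=\max\{\epsilon,(k/n)^{\max\{1,2/d\}}\}$. The claim is that $E_k\asymp n\ell(1/q_0)$.

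For the lower bound, take a large constant $B$, and choose $c,C$ so that $q_0\le B^{-2}$. By (9), the rate $q=Bq_0$ satisfies $N(q)\ge2N(\epsilon)$ and $N(q)\ge48k$. Since $N(\epsilon^2/q)\le N(\epsilon)$,

$$W(12k)\ge\frac{N(q)}{4q}\gtrsim n\ell(1/q_0).$$

For the upper bound, only rates $q\ge2\epsilon$ with $N(q)>k/3$ contribute positively to $W(k/3)$. If $q>1$, then $N(q)/q\le n$. If $q\le1$, then (9) forces $q\gtrsim q_0$ when $d\ne2$, and $q\gtrsim q_0^2$ when $d=2$. In every case $N(q)/q\lesssim n\ell(1/q_0)$. Theorem 3.1 completes the proof. ∎
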